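# The Exact Minimax Risk of Schatten Norm Estimation from a Few Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schatten $k$-norm of a low-rank matrix can be estimated from fewer entries than are needed to complete the matrix. Khetan and Oh proved this with an unbiased estimator that counts closed walks. Their bound gives the rate $dr^{1-2/k}$ for a $d\times d$ matrix of sufficiently small rank $r$, and has no matching lower bound. We show that their estimator is asymptotically minimax, including the constant, for every fixed $k\ge3$. If entries are observed with probability $p$, the minimax mean squared error for $\|M\|_k^k$ is
$$(2k+o(1))\,\tau\,\big(\mu r/(dp)\big)^k ,$$
where $\mu$ is the incoherence and $\tau$ measures how concentrated the off-diagonal entries are. For $\mu=\tau=1$ and $r\le d^{2/3}$, this holds from the onset of consistency up to a polylogarithmic factor below the completion threshold. We also extend the rate $dr^{1-2/k}$ to all ranks, and attain the optimal risk by matrix multiplications for every $k$. Finally, we show that without joint incoherence the sample complexity is of order $\mu dr^{1-1/k}$.

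## 1 Introduction

The singular values of a data matrix describe its effective dimension, and they are often wanted when only a small fraction of the entries has been observed. Many estimators of spectral properties are built from the moments
$$\Theta_k(M)=\|M\|_k^k=\sum_i\sigma_i(M)^k ,$$
so their accuracy depends on how well these moments can be estimated.

Khetan and Oh (2017) showed that the moments can be estimated consistently below the matrix completion threshold. Their estimator is a polynomial of degree $k$ in the data. It uses neither the low rank nor the absence of noise, so one might expect a more elaborate method to do better. We ask: *what is the smallest error that any estimator can achieve from a given number of entries?*

### 1.1 Setup

Fix an integer $k\ge3$. The symbols $c_k,C_k$ denote positive constants that depend only on $k$. Let $M\in\mathbb R^{d\times d}$ have rank at most $r$ and be scaled so that $0\preceq M\preceq I$. Under *Erdős–Rényi sampling*, each unordered pair $\{i,j\}$, including $i=j$, belongs to $\Omega$ independently with probability $p$. We observe $\Omega$ and the matrix $\mathcal P_\Omega(M)$, which agrees with $M$ on $\Omega$ and is zero elsewhere.

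We use the two incoherence conditions of Khetan and Oh, with separate parameters $1\le\mu\le d/r$ and $\nu>0$.

- **A1.** $M_{ii}\le \mu r/d$ for all $i$.
- **A2.** $|M_{ij}|\le\nu\sqrt r/d$ for all $i\ne j$.

Condition A2 is called joint incoherence. It follows from A1 when $\nu=\mu\sqrt r$. Throughout, we write
$$h=\frac{\mu r}{d},\qquad \lambda=\frac hp=\frac{\mu r}{dp},\qquad \phi=\frac{\nu^2}{\mu^2}.$$
The regime of interest is $\lambda\gg1$, where completion is impossible.

Let $B_{ij}=M_{ij}^2$ for $i\neq j$ and $B_{ii}=0$, and define
$$\tau(M)=h^{-k}\operatorname{tr}(B^k).$$
Conditions A1 and A2 imply $\tau(M)\le\phi$; see (8). For example, a direct sum of $\tau$ random projections of equal size and large rank, with diagonal entries close to $h\ll1$, has $\tau(M)\approx\tau$.

Let $\mathcal M(r,\mu,\nu,\tau)$ be the set of matrices as above that satisfy A1, A2 and $\tau(M)\le\tau$. The minimax risk over a class $\mathcal M$ is
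$$R(\mathcal M)=\inf_{\widehat T}\ \sup_{M\in\mathcal M}\ \mathbb E\big(\widehat T-\Theta_k(M)\big)^2 ,$$
where the infimum is over all estimators, possibly randomized.

### 1.2 Summary of the approach and preview of results

For a closed walk $w=(w_1,\dots,w_k,w_1)$ on $[d]$, let $\omega_M(w)=\prod_lM_{w_lw_{l+1}}$, and let $E(w)$ be its set of distinct edges and loops. The Khetan–Oh estimator is
$$\widehat\Theta_k=\sum_w\omega_M(w)\,\frac{\mathbb I(E(w)\subseteq\Omega)}{p^{|E(w)|}}. \tag{1}$$
Suppose that $M$ has rank $r$, norm one and condition number $\kappa$, and satisfies A1 and A2 with a common parameter $\mu_0$. Their Theorem 1 states that
$$\mathbb P\Big(\frac{|\widehat\Theta_k-\Theta_k|}{\Theta_k}\ge\delta\Big)\le\frac{g(k)(\kappa\mu_0)^{2k}}{\delta^2}\Big(\frac{r^{1-2/k}}{dp}\Big)^k\max\Big\{1,\frac{(dp)^{k-1}}d,\frac{r^kp^{k-1}}{d^{k-1}}\Big\}, \tag{2}$$
with $g(k)=O(k!)$. Hence $d^2p=O(dr^{1-2/k})$ samples suffice when $r=O(d^{k/((k-1)(k-2))})$.

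Our contributions are the following.

- **The variance at every rank.** The variance of (1) is $2k(1-p)^k\tau(M)\lambda^k$ up to an explicit remainder (Theorem 1). This removes the restriction on the rank. In the leading term of (2), it replaces $g(k)\mu_0^{2k}$ by $2k\mu_0^k$.
- **A lower bound with the same constant.** No estimator has asymptotically smaller risk than $2k\tau\lambda^k$ over $\mathcal M(r,\mu,\nu,\tau)$ (Theorem 2 and Corollary 2). This is our main result. It holds even when the condition number is close to one and the whole diagonal is revealed.
- **The cost of dropping A2.** Under A1 alone, the minimax risk is of order $\min\{r^2,r\lambda^k\}$ (Theorem 3). The exponent of the rank in the sample complexity then becomes $1-1/k$.
- **An efficient algorithm for every $k$.** Khetan and Oh evaluate (1) by matrix multiplications for $k\le7$. A randomized version attains the same asymptotic risk by matrix multiplications for every $k$ (Proposition 1).

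The lower bound uses a family of random Gram matrices whose parameter has no effect on the law of any principal submatrix with fewer than $k$ rows. The observed entries are dependent, and we have no usable formula for their density. We instead expand the derivative of their law as a sum over walks in the sampled graph, and bound each term by Gaussian integration by parts. The $k$-cycles contribute the reciprocal of the variance of (1), and all longer walks are negligible.

### 1.3 Related work

**Schatten norms from sampled entries.** The closest work is that of Khetan and Oh (2017), whose arXiv version we follow. The estimator (1) and conditions A1 and A2 are taken from it. For Erdős–Rényi sampling, they deduce from Li, Nguyen and Woodruff (2014) that order $d^{2-4/k}$ samples are necessary when $r=d$. They also give lower bounds for clique and clique-star patterns. We know of no earlier determination of the minimax constant in this model, or of the dependence of the minimax risk on the two incoherence parameters.

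**Other observation models.** Kong and Valiant (2017) estimate moments of a covariance spectrum by counting cycles, and Chu and Cortinovis (2024) sharpen the variance bounds for such estimators. Thépaut and Verzelen (2021) find minimax rates for Schatten norms of a fully observed noisy matrix. Yang (2026) gives nearly tight bounds for linear sketches. Koltchinskii (2017) proves asymptotic efficiency for smooth functionals of a Gaussian covariance. Like that work, we use the van Trees inequality (Gill and Levit, 1995).

**Masked Wishart matrices.** Brennan, Bresler and Huang (2021) determine when a Wishart matrix observed on an Erdős–Rényi mask is close in total variation to independent Gaussians. This requires $(dp)^3\ll r$, which fails in our regime. Bounding the Fisher information of a marginal by a suitable vector field goes back to Ball, Barthe and Naor (2003), and was used for Wishart matrices by Bubeck and Ganguly (2018). Our expansion iterates an identity of Stein–Haff type (Haff, 1979).

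Cycle gadgets with matching moments appear in other spectral lower bounds, such as those of Jin, Musco, Sidford and Singh (2023). The random colors in our construction are in the spirit of color-coding (Alon, Yuster and Zwick, 1995).

**Matrix completion.** Exact completion takes order $\mu dr\log d$ entries under standard incoherence (Hariri, 2026), and joint incoherence is not needed for it (Chen, 2015). Theorem 3 shows that Schatten norm estimation behaves differently. The splitting of $\Omega$ in Section 2 is borrowed from the golfing scheme (Gross, 2011; Candès, Li, Ma and Wright, 2011).

## 2 Efficient algorithm

Write $M=O+D$, where $D$ is the diagonal part, and expand $\operatorname{tr}(O+D)^k$ into $2^k$ words. Rotate each word other than $D^k$ so that it begins with $O$, and merge each run of $D$'s into a single factor $D^b$. The word becomes a product $F_1\cdots F_\ell$ with $\ell\le k$, in which no two diagonal factors are cyclically adjacent.

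**Algorithm 1.** The input is $\Omega$, $\mathcal P_\Omega(M)$, $p$, $k$ and an integer $L\ge 1$.

1. Define $q$ by $1-(1-q)^k=p$, so that $q\ge p/k$.
2. Independently for each $e\in\Omega$, draw $k$ independent Bernoulli($q$) bits, conditioned on not all being zero. Put $e$ in $\Omega_j$ if the $j$-th bit is one.
3. Compute
$$\widetilde\Theta_k=\frac1p\sum_{\{i,i\}\in\Omega}M_{ii}^k+\sum_{\text{words}\ne D^k}\operatorname{tr}\prod_{j=1}^{\ell}\frac{\mathcal P_{\Omega_j}(F_j)}{q}. \tag{3}$$
4. Repeat steps 2 and 3 independently $L$ times, and return the average $\overline\Theta_k$.

Unconditionally, $\Omega_1,\dots,\Omega_k$ are independent Erdős–Rényi samples with probability $q$. Suppose that a walk uses an edge or loop $e$ in $u\ge1$ different factors. Given $\Omega$, the probability that $e$ lies in all $u$ corresponding samples is $\mathbb I(e\in\Omega)q^u/p$. These events are independent for distinct $e$. Therefore
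$$\mathbb E[\widetilde\Theta_k\mid\Omega]=\widehat\Theta_k. \tag{4}$$
We use this identity both for computation and for the analysis of (1). The remainder in our variance bounds is
$$\mathcal E=\phi h(\lambda+\lambda^k)+r\sum_{s=1}^{\lfloor k/2\rfloor}(h^2\lambda)^s. \tag{5}$$

**Proposition 1.** *Algorithm 1 uses at most $Lk2^k$ products of $d\times d$ matrices. Its output is unbiased, and under A1 and A2,*
$$\operatorname{Var}\overline\Theta_k\le\operatorname{Var}\widehat\Theta_k+\frac{C_k}L\big(\tau(M)\lambda^k+\mathcal E\big).$$

All proofs are given in the Appendix.

## 3 Erdős–Rényi sampling

### 3.1 Performance guarantee

**Theorem 1 (Variance at every rank).** *Let $0\preceq M\preceq I$ have rank at most $r$ and satisfy A1 and A2. For every $p\in(0,1]$,*
$$\big|\operatorname{Var}\widehat\Theta_k-2k(1-p)^k\,\tau(M)\lambda^k\big|\le C_k\,\mathcal E .$$

**Corollary 1.** *In the setting of (2), let $\mu_0\ge1$ and $dp\le\mu_0r$, and put $x=(\mu_0r^{1-2/k}/(dp))^k$. For every $r\le d$,*
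$$\mathbb P\Big(\frac{|\widehat\Theta_k-\Theta_k|}{\Theta_k}\ge\delta\Big)\le\frac{C_k\kappa^{2k}}{\delta^2}\,(x+\sqrt x).$$

To see this, apply Theorem 1 with $\mu=\min\{\mu_0,d/r\}$ and $\nu=\mu_0$. Since $\lambda\ge1$, the variance is at most $C_k(\phi\lambda^k+r\lambda^{k/2})\le C_kr^2(x+\sqrt x)$. Now use $\Theta_k\ge r\kappa^{-k}$ and Chebyshev's inequality.

Thus $O(dr^{1-2/k})$ samples suffice at every rank, as the experiments of Khetan and Oh suggested.

### 3.2 Minimax lower bound

Let $d\to\infty$, and let $r,p,\mu,\nu$ and the integer $\tau\ge1$ depend on $d$. We assume
$$h\to0,\qquad \tau\log^2d\ll r,\qquad \phi\ge9\tau\log d,\qquad \log^2d\ll\lambda\ll(r^2/\tau)^{1/k}, \tag{6}$$
where $a\ll b$ means $a/b\to0$. Put
$$\sigma^2=2k\tau\lambda^k.$$
The upper bound on $\lambda$ says that $\sigma\ll r$, so that the error is small compared with the range of $\Theta_k$. The lower bound on $\lambda$ keeps the sample size a polylogarithmic factor below the completion threshold.

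**Theorem 2 (Lower bound with the sharp constant).** *Assume (6) and fix $\epsilon\in(0,1/4)$. Let $\mathcal M_\epsilon$ consist of the matrices in $\mathcal M(r,\mu,\nu,\tau)$ that have rank $\tau\lfloor r/\tau\rfloor$ and all nonzero eigenvalues in $[1-2\epsilon,1]$. Then*
$$\liminf_{d\to\infty}\ \inf_{\widehat T}\ \sup_{M\in\mathcal M_\epsilon}\ \mathbb E\min\Big\{\frac{(\widehat T-\Theta_k(M))^2}{\sigma^2},\ \frac4{\epsilon^2}\Big\}\ \ge\ \frac{(1-\epsilon)^{3k}}{1+10\epsilon^2}.$$
*This remains true if the estimator is also given the entire diagonal of $M$.*

Since the loss is truncated, the theorem also bounds the probability of error. Taking $\epsilon$ small in terms of $k$, every estimator errs by more than $\sigma/2$ with probability at least $c_k$ on some matrix in the class.

**Corollary 2 (Exact minimax risk).** *Assume (6), $\phi h=o(\tau)$ and $rh^2=O(\tau)$. Then*
$$R\big(\mathcal M(r,\mu,\nu,\tau)\big)=(2k+o(1))\,\tau\Big(\frac{\mu r}{dp}\Big)^k. \tag{7}$$
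*This risk is attained by $\widehat\Theta_k$, and by Algorithm 1 with any $L\to\infty$. Neither estimator needs to know $r,\mu,\nu$ or $\tau$.*

Indeed, the two extra assumptions give $\mathcal E=o(\tau\lambda^k)$, so Theorem 1 and Proposition 1 give the upper bound. Letting $\epsilon\to0$ in Theorem 2 gives the lower bound.

In this range, the sample size needed for root mean squared error $\delta r$ is therefore
$$d^2p=(1+o(1))\,(2k\tau)^{1/k}\,\mu\,d\,r^{1-2/k}\,\delta^{-2/k}.$$

The basic example is $\mu=\tau=1$ and $\nu=3\sqrt{\log d}$, which is the order of incoherence of a random low-rank matrix. All the assumptions hold when
$$r\le d^{2/3}\qquad\text{and}\qquad r^{1-2/k}\ll dp\ll r/\log^2d.$$

For this range, optimality can also be stated without $\tau(M)$. Let $\mathcal K$ be the class of positive semidefinite matrices of rank $r$ and condition number at most $2$ that satisfy A1 and A2 with $\mu_0=4\sqrt{\log d}$ after scaling to norm one. For small $\epsilon$, this class contains $\mathcal M_\epsilon$, on which $\operatorname{Var}\widehat\Theta_k\le(1+o(1))\sigma^2$. Hence, for each $c<1$ and all large $d$, no estimator has mean squared error at most $c\operatorname{Var}\widehat\Theta_k$ at every $M\in\mathcal K$.

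**Remark (known diagonal).** The diagonal is known for correlation matrices and for many kernel matrices. In that case, remove the loops from $E(w)$ in (1) and use the exact diagonal in (3). The proof of Theorem 1 then applies without the sum in (5). Hence (7) holds without the assumption $rh^2=O(\tau)$. In the basic example, this allows every $r=o(d/\log d)$.

### 3.3 Estimation without joint incoherence

The class defined by A1 alone is $\mathcal M(r,\mu)=\mathcal M(r,\mu,\mu\sqrt r,r)$.

**Theorem 3 (Minimax rate under A1).** *If $k\le r\le d$, $1\le\mu\le d/r$ and $\lambda\ge4k$, then*
$$c_k\min\{r^2,r\lambda^k\}\le R\big(\mathcal M(r,\mu)\big)\le C_k\min\{r^2,r\lambda^k\}.$$
*The lower bound holds for matrices with condition number at most $3$.*

For $C_kr^{-1/2}\le\delta\le c_k$, root mean squared error $\delta r$ thus takes order $\mu dr^{1-1/k}\delta^{-2/k}$ samples. At constant accuracy, this exceeds the rate of Corollary 1 by a factor $r^{1/k}$, but it is still below the completion threshold.

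## 4 Discussion

We list the cases in which the exact risk remains open.

**Close to the completion threshold.** Theorem 2 needs $dp\ll\mu r/\log^2d$, because our expansion is carried to order $\log d$. We do not know whether (7) persists for all $dp\ll\mu r$.

**Large rank with a sampled diagonal.** The sum in (5) comes from unobserved diagonal entries, and it can dominate when $rh^2\gg\tau$. Theorem 2 remains valid there, but we do not know whether it is tight.

**Bounded joint incoherence.** The largest off-diagonal entry of our random matrices exceeds a typical one by a factor of order $\sqrt{\log d}$. This is the reason for the condition $\phi\ge9\tau\log d$. Without the constraint on $\tau(M)$, our bounds on the minimax risk under A1 and A2 agree only up to logarithmic factors in general.

## Appendix: Proofs

### A.1 Proof of Theorem 1 and Proposition 1

**Deterministic bounds.** Let $\alpha=\nu\sqrt r/d$, so that $\alpha^2r=\phi h^2$. For a nonnegative matrix, we call its row and column sums its *line sums*, and the sum of all its entries its *total*. The total of a product of nonnegative matrices is at most the total of any one factor times the largest line sums of the other factors.

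We have $\|O\|,\|D\|\le1$ and $\|O\|_F^2,\|D\|_F^2\le r$. Every row of $O$ or $D$ has squared norm at most $(M^2)_{ii}\le M_{ii}\le h$, and every entry has modulus at most $h\le 1$. Writing $\circ$ for the entrywise product, we obtain two facts.

- If $P$ is a nonempty product of $O$'s and $D$'s, then $P\circ P$ has line sums at most $h$, total at most $r$, and entries at most $h^2$. For two or more factors, the last bound follows from Cauchy–Schwarz.
- The matrix $D^b\circ D^b$ has line sums at most $h^2$ and total at most $\sum_iM_{ii}^2\le hr$.

Since $B=O\circ O\le\alpha^2\mathbf 1\mathbf 1^\top$ entrywise,
$$\operatorname{tr}B^j\le\alpha^2rh^{j-2}=\phi h^j\qquad(j\ge2). \tag{8}$$
Call a closed walk *simple* if its $k$ vertices are distinct. Split a non-simple walk at a repeated vertex, and use $(B^a)_{ii}\le h^{a+1}$ and (8). This gives
$$\sum_{w\text{ not simple}}\omega_B(w)\le k^2\max_{2\le a\le k-2}\sum_i(B^a)_{ii}(B^{k-a})_{ii}\le k^2\phi h^{k+1}. \tag{9}$$
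For $k=3$ the left side is zero.

**Expansion of (3).** The first sum in (3) has variance at most $p^{-1}\sum_iM_{ii}^{2k}\le rh^2\lambda$. In each other word, write $q^{-1}\mathcal P_{\Omega_j}(F_j)=F_j+Z_j$ and expand. Apart from constants, we obtain at most $4^k$ centered terms of the form
$$U=\operatorname{tr}(Z_{j_1}P_1\cdots Z_{j_s}P_s),\qquad s\ge1,$$
where each $P_l$ is a possibly empty product of the remaining factors.

Put $R_l=F_{j_l}\circ F_{j_l}$ and $Q_l=P_l\circ P_l$, and write $U$ as a sum over one entry of each $Z_{j_l}$. Two summands are uncorrelated unless they use the same unordered pair in every $Z_{j_l}$. Each such class has at most $2^s$ members. Therefore
$$\mathbb EU^2\le(2k/p)^s\operatorname{tr}(R_1Q_1\cdots R_sQ_s). \tag{10}$$
Let $U_0$ be the term with $s=k$ in the word $O^k$. There are three cases.

*(a) Some $R_l$ equals $B$, and $U\ne U_0$.* Then either some $P_{l'}$ is nonempty or some $F_{j_{l'}}$ is diagonal. Bound one copy of $B$ by $\alpha^2\mathbf 1\mathbf 1^\top$. Use the total of $Q_{l'}$ in the first situation and the total of $R_{l'}$ in the second, and use line sums for all other factors. In both situations the trace is at most $\alpha^2rh^{s-1}$. Hence $\mathbb EU^2\le C_k\phi h\lambda^s$.

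*(b) Every $F_{j_l}$ is diagonal.* Diagonal factors are not adjacent, so $s\le k/2$ and every $P_l$ is nonempty. Bound $Q_s$ by $h^2\mathbf 1\mathbf 1^\top$ and use the total of $R_1$. The trace is at most
$$h^2\cdot hr\cdot h^{2(s-1)}h^{s-1}=rh^{3s}.$$
Hence $\mathbb EU^2\le C_kr(h^2\lambda)^s$.

*(c) $U=U_0$.* Write $U_0=U_0'+U_0''$, where the two parts sum over simple and non-simple walks respectively. The argument for (10), together with (9), gives
$$\mathbb E(U_0')^2\le C_k\tau(M)\lambda^k,\qquad \mathbb E(U_0'')^2\le C_k\phi h\lambda^k.$$

Altogether,
$$\mathbb E(\widetilde\Theta_k-\Theta_k-U_0')^2\le C_k\mathcal E. \tag{11}$$
In particular, $\operatorname{Var}\widetilde\Theta_k\le C_k(\tau(M)\lambda^k+\mathcal E)$. Proposition 1 follows from (4) and the law of total variance.

**The leading term.** Put $\zeta_e=\mathbb I(e\in\Omega)/p-1$. Then
$$V:=\mathbb E[U_0'\mid\Omega]=\sum_{w\text{ simple}}\omega_M(w)\prod_{e\in E(w)}\zeta_e .$$
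Each $k$-cycle is traced by $2k$ walks, so
$$\operatorname{Var}V=2k\Big(\frac{1-p}p\Big)^k\sum_{w\text{ simple}}\omega_B(w).$$
Expand (1) in the orthogonal monomials $\prod_{e\in S}\zeta_e$. The monomials for which $S$ is a $k$-cycle make up exactly $V$. Thus
$$\operatorname{Var}\widehat\Theta_k=\operatorname{Var}V+\mathbb E(\widehat\Theta_k-\Theta_k-V)^2.$$
The last term is at most $C_k\mathcal E$ by (4), (11) and Jensen's inequality. Applying (9) to the formula for $\operatorname{Var}V$ completes the proof. ∎

### A.2 Proof of Theorem 2

In this proof, constants and $o(1)$ terms may depend on $k$ and $\epsilon$. They are uniform in the parameter $t$ defined below.

**The family of priors.** Set
$$n=\Big\lfloor \frac r\tau\Big\rfloor,\quad N=\Big\lfloor \frac d{\mu\tau}\Big\rfloor,\quad n_0=\Big\lfloor\frac{\epsilon n}{2k}\Big\rfloor,\quad n_1=n-2kn_0,\quad\theta=\frac\epsilon4,\quad\beta=1-\epsilon .$$
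By (6),
$$n\gg\log^2d,\qquad n/N\sim h\to0,\qquad Np/n\sim1/\lambda\ll\log^{-2}d. \tag{12}$$

For $t\in\mathbb R$, let $K_t$ be the Hermitian matrix indexed by $\mathbb Z_k$ with
$$K_t(c,c)=1-2\theta,\qquad K_t(c,c\pm1)=\theta e^{\pm\mathrm it},$$
and all other entries zero. Its eigenvalues lie in $[1-\epsilon,1]$. Counting closed walks on $\mathbb Z_k$ gives
$$\operatorname{tr}K_t^k=\text{const}+2k\theta^k\cos kt. \tag{13}$$

For $i\in[N]$ and $a\in[n_0]$, draw the following independently:

- a vector $x_i\sim N(0,I_{n_1})$;
- a uniform *color* $c_{ia}\in\mathbb Z_k$;
- a standard complex Gaussian $z_{ia}$, with $\mathbb E|z_{ia}|^2=1$.

Define
$$Y_{ij}=\langle x_i,x_j\rangle+2k\sum_{a=1}^{n_0}\operatorname{Re}\big(K_t(c_{ia},c_{ja})\,\bar z_{ia}z_{ja}\big). \tag{14}$$
Under $\mathbb P_t$, the matrix $M$ is the direct sum of $\tau$ independent copies of $\beta Y/N$, padded with zeros to size $d$.

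Identify $\mathbb R^{n_1}\oplus(\mathbb C^k)^{n_0}$ with $\mathbb R^n$. Then $Y=\Xi\Sigma_t\Xi^\top$, where $\Sigma_t=I\oplus K_t^{\oplus n_0}$ and the rows of $\Xi$ are
$$\xi_i=\big(x_i,\ (\sqrt{2k}\,z_{ia}e_{c_{ia}})_{a\le n_0}\big).$$
These rows are independent, centered and isotropic. Each consists of $n_1+n_0$ independent sub-Gaussian *pieces* of bounded dimension.

We need two lemmas, proved in Sections A.3 and A.5.

**Lemma 1.** *We have $\mathbb P_t(M\in\mathcal M_\epsilon)\to1$ and $\operatorname{Var}_t\Theta_k(M)=O(\tau\log d)$. The function $\psi(t)=\mathbb E_t\Theta_k(M)$ satisfies*
$$\psi'(t)=-\beta^k\,\frac{N(N-1)\cdots(N-k+1)}{N^k}\,b\sin kt,\qquad\text{where } b=4k^2\tau n_0\theta^k .$$

We give the estimator the diagonal of $M$ and all the colors. Let $\mathcal F$ denote $\Omega$ together with the colors; its law does not depend on $t$. Let $\mathbf Y$ list the sampled entries and the diagonal entries of the $\tau$ copies of $Y$. A *test function* is a smooth bounded function whose derivatives of every order are bounded.

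**Lemma 2 (Information bound).** *There are an $\mathcal F$-measurable event $\mathcal G$ and an $\mathcal F$-measurable variable $J$, neither depending on $t$, such that $\mathbb P(\mathcal G)\to1$ and*
$$\mathbb E[J\,\mathbb I_{\mathcal G}]\le(1+o(1))\,8k^3\tau\theta^{2k}n_0^2\,(Np/n_1)^k. \tag{15}$$
*On $\mathcal G$ there are random variables $S_t$ with $\mathbb E_t[S_t\mid\mathcal F]=0$ and $\mathbb E_t[S_t^2\mid\mathcal F]\le J$ such that, for every test function $f$,*
$$\frac d{dt}\mathbb E_t[f(\mathbf Y)\mid\mathcal F]=\mathbb E_t[f(\mathbf Y)S_t\mid\mathcal F].$$

Note that $b^2/\sigma^2=8k^3\tau\theta^{2k}n_0^2\lambda^{-k}$ and $n_1\ge(1-\epsilon)n$. So the right side of (15) is at most $(1+o(1))(1-\epsilon)^{-k}b^2/\sigma^2$.

**The van Trees argument.** Put $t_0=\pi/(2k)$ and $\eta=\sigma/(\epsilon b)$. Since $b\asymp r$ and $\sigma\ll r$, we have $\eta\to0$. Draw $t$ from the density
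$$\varpi(t)=\frac1\eta\cos^2\frac{\pi(t-t_0)}{2\eta},\qquad|t-t_0|\le\eta .$$
Its Fisher information is $I_0=\pi^2/\eta^2=\pi^2\epsilon^2b^2/\sigma^2$. By Lemma 1, $|\int\psi'\varpi|=(1+o(1))\beta^kb$.

Fix an outcome of $\mathcal F$ in $\mathcal G$ and a test function $f$, and put $g(t)=\mathbb E_t[f(\mathbf Y)\mid\mathcal F]$. Integration by parts and Lemma 2 give
$$\int\psi'\varpi=\int(g-\psi)\varpi'+\int g'\varpi=\mathbb E\Big[\big(f(\mathbf Y)-\psi(t)\big)\Big(\frac{\varpi'(t)}{\varpi(t)}+S_t\Big)\,\Big|\,\mathcal F\Big].$$
By Cauchy–Schwarz,
$$\mathbb E\big[(f(\mathbf Y)-\psi(t))^2\mid\mathcal F\big]\ge\frac{(\int\psi'\varpi)^2}{I_0+J}.$$
Test functions are dense in $L^2$ of the conditional law of $\mathbf Y$. The inequality therefore holds for every bounded estimator $\overline T$, and for randomized ones by conditioning on their randomness. Averaging over $\mathcal F$ and using Cauchy–Schwarz again,
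$$\mathbb E(\overline T-\psi(t))^2\ge\frac{\mathbb P(\mathcal G)^2(\int\psi'\varpi)^2}{I_0+\mathbb E[J\mathbb I_{\mathcal G}]}\ge(1-o(1))\frac{(1-\epsilon)^{3k}}{1+10\epsilon^2}\,\sigma^2. \tag{16}$$

Given any $\widehat T$, let $\overline T$ be its projection onto the interval $\psi([t_0-\eta,t_0+\eta])$. This interval has length at most $2\eta b=2\sigma/\epsilon$, so
$$|\overline T-\psi(t)|\le\min\{|\widehat T-\Theta_k(M)|,\,2\sigma/\epsilon\}+|\Theta_k(M)-\psi(t)| .$$
By Lemma 1, the last term has second moment $O(\tau\log d)=o(\sigma^2)$. The event $M\notin\mathcal M_\epsilon$ contributes $o(\sigma^2)$ to the second moment of the minimum. The theorem now follows from (16). ∎

### A.3 Proof of Lemma 1

**Eigenvalues.** An $N\times n$ matrix with independent, centered, isotropic, sub-Gaussian rows has all its singular values in $\sqrt N\pm C(\sqrt n+u)$ with probability at least $1-2e^{-u^2}$. Here $C$ depends only on the sub-Gaussian norm (Vershynin, 2018, Theorem 4.6.1).

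Take $u=\sqrt n$ and a union bound over the blocks. By (12), with probability $1-o(1)$, every block has rank $n$ and nonzero eigenvalues in
$$[(1-\epsilon)^2-o(1),\ 1-\epsilon+o(1)]\subset[1-2\epsilon,1].$$
The same tail bound shows that each fixed moment of $\|Y\|/N$ is bounded.

**Conditions A1 and A2.** Since $n\gg\log d$, Bernstein's inequality shows that with probability $1-o(1)$ all rows satisfy $Y_{ii}\le|\xi_i|^2\le(1+o(1))n$. As $\beta<1$, this gives A1.

For $i\ne j$, the entry $Y_{ij}$ is a sum of at most $n$ independent, centered, uniformly subexponential variables. Its variance is $\operatorname{tr}\Sigma_t^2\le n$. Hence $\log\mathbb Ee^{uY_{ij}}\le nu^2/2+O(n|u|^3)$ for small $u$, and
$$\mathbb P\big(|Y_{ij}|>2.5\sqrt{n\log d}\big)\le2d^{-3}$$
for large $d$. So with probability $1-o(1)$, all off-diagonal entries of $M$ have modulus at most
$$(2.5+o(1))\,h\sqrt{\tau\log d/r}\ \le\ h\sqrt{\phi/r}\ =\ \nu\sqrt r/d .$$

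**The bound on $\tau(M)$.** Every joint cumulant of fixed order of the entries of $Y$ is $O(n)$. Distinct off-diagonal entries are centered and uncorrelated. By the moment–cumulant formula, a simple closed walk $w$ satisfies
$$\mathbb E\,\omega_Y(w)^2=(\operatorname{tr}\Sigma_t^2)^k+O(n^{k-1}).$$
There are $O(N^{k-1})$ other closed walks without loops, and each contributes $O(n^k)$. Thus the contribution of one block to $\operatorname{tr}B^k$ has mean at most $(\beta^{2k}+o(1))h^k$.

Walks with disjoint vertex sets are independent, so the variance of this contribution is $O(h^{2k}/N)$. Chebyshev's inequality for the sum over blocks gives $\tau(M)\le\tau$ with probability $1-o(1)$.

**The mean.** Consider fewer than $k$ vertices of one block, and fix $a$. Some color is missing among their colors $c_{ia}$. Label the other colors consecutively by $1,\dots,k-1$. On these labels,
$$K_t(c,c')=e^{-\mathrm itc}K_0(c,c')e^{\mathrm itc'},$$
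and the phases can be absorbed into the $z_{ia}$. So the law of the corresponding principal submatrix of $Y$ does not depend on $t$.

Only simple walks therefore contribute to $\psi'$. By isotropy, each of them has
$$\mathbb E\,\omega_Y(w)=\operatorname{tr}\Sigma_t^k=n_1+2n_0\operatorname{tr}K_t^k.$$
The formula for $\psi'$ follows from (13).

**The variance.** The function $F(\Xi)=\operatorname{tr}(\beta Y/N)^k$ is convex, because it is a multiple of the $2k$-th power of the Schatten $2k$-norm of $\Xi\Sigma_t^{1/2}$. Its gradient satisfies
$$\|\nabla F\|_F^2\le4k^2(n/N)(\|Y\|/N)^{2k-1}.$$
Let $\Xi_u$ range over the independent pieces of all the rows, and let $\Xi_u'$ be independent copies. The one-sided Efron–Stein inequality and convexity give
$$\operatorname{Var}F\le\sum_u\mathbb E\big[|\nabla_uF|^2|\Xi_u-\Xi'_u|^2\big]\le\mathbb E\Big[\|\nabla F\|_F^2\max_u|\Xi_u-\Xi_u'|^2\Big]=O(\log d).$$
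The last step uses Cauchy–Schwarz and the fact that there are at most $d^2$ sub-Gaussian pieces. Summing over the independent blocks completes the proof. ∎

### A.4 Integration by parts for a masked Wishart matrix

Let $G$ be a graph on $[N]$ that contains every loop. Suppose that each neighborhood $\Gamma(v)$, which includes $v$, has size $\Delta_v\le\Delta$. For a matrix $X$ with rows $x_i$, write
$$H(X)=(\langle x_i,x_j\rangle)_{\{i,j\}\in G}.$$
The next lemma bounds the Fisher information matrix of $H(X)$ in operator norm, with no dependence on $N$.

**Lemma 3.** *Let $X\in\mathbb R^{N\times n'}$ be standard Gaussian, with $n'>\Delta+3$. There is a centered random vector $\rho=\rho(X)$, indexed by the edges and loops of $G$, such that for every test function $f$ and every vector $y$,*
$$\mathbb E[(\partial_ef)(H(X))]=\mathbb E[f(H(X))\rho_e],\qquad \mathbb E\langle y,\rho\rangle^2\le\iota|y|^2,\qquad\text{where }\iota=\frac{n'^2}{(n'-\Delta-3)^3}.$$

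*Proof.* Let $X_v$ consist of the rows of $X$ in $\Gamma(v)$. Put $W_v=X_vX_v^\top$ and $y_v=(y_{\{v,j\}})_{j\in\Gamma(v)}$. Define a vector field $u$ on $\mathbb R^{N\times n'}$ by its rows
$$u_v=\tfrac12X_v^\top W_v^{-1}y_v .$$
Then $X_vu_v=y_v/2$. Hence $\langle u_i,x_j\rangle+\langle x_i,u_j\rangle=y_{\{i,j\}}$ for every edge and loop. In other words, the derivative of $H$ along $u$ is the constant vector $y$.

We use the inverse Wishart moments (von Rosen, 1988)
$$\mathbb EW_v^{-1}=\frac{I}{n'-\Delta_v-1},\qquad \mathbb EW_v^{-2}=\frac{(n'-1)\,I}{(n'-\Delta_v)(n'-\Delta_v-1)(n'-\Delta_v-3)}.$$
The first gives $\mathbb E|u_v|^2\le\iota|y_v|^2/4$.

The differential of $2u_v$ with respect to $X_v$, in the direction $A$, is
$$(I-X_v^\top W_v^{-1}X_v)A^\top W_v^{-1}y_v-X_v^\top W_v^{-1}AX_v^\top W_v^{-1}y_v .$$
The two terms are orthogonal. Summing their squared norms over the matrix units $A$ gives
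$$4\|\nabla u_v\|_F^2=(n'-\Delta_v)\,y_v^\top W_v^{-2}y_v+\operatorname{tr}(W_v^{-1})\,y_v^\top W_v^{-1}y_v .$$
By rotation invariance, the last term has expectation
$$\frac{|y_v|^2}{\Delta_v}\mathbb E(\operatorname{tr}W_v^{-1})^2\le|y_v|^2\,\mathbb E\operatorname{tr}W_v^{-2}=\Delta_v\,\mathbb E\,y_v^\top W_v^{-2}y_v.$$
Hence $\mathbb E\|\nabla u_v\|_F^2\le\iota|y_v|^2/4$. Since $\sum_v|y_v|^2\le2|y|^2$,
$$\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2\le\iota|y|^2 .$$

The field $u$ is smooth outside an algebraic set of codimension at least two. Almost every line parallel to a coordinate axis misses this set, so $u$ belongs to the Gaussian Sobolev space $W^{1,2}$. For such fields, the divergence $\delta(u)=\langle X,u\rangle-\operatorname{div}u$ satisfies
$$\mathbb E\langle\nabla F,u\rangle=\mathbb E[F\delta(u)]\quad(F\in W^{1,2}),\qquad \mathbb E\delta(u)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2$$
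(Nualart, 2006, Proposition 1.3.1). Since $\delta(u)$ is linear in $y$, we can define $\rho$ by $\langle y,\rho\rangle=\delta(u)$. Taking $F=f\circ H$ and $F=1$ proves the lemma. ∎

For a cycle $C$, write $\partial_C=\prod_{e\in C}\partial_e$.

**Lemma 4.** *Let $X\in\mathbb R^{N\times n_1}$ be standard Gaussian. Suppose that $m\to\infty$ and $m\Delta/n_1\to0$. For each operator $\mathcal L$ below, there is a centered variable $S_{\mathcal L}(X)$ such that*
$$\mathbb E[(\mathcal Lf)(H(X))]=\mathbb E[f(H(X))S_{\mathcal L}]$$
*for all test functions $f$. The following bounds hold uniformly in $G$ and in the coefficients.*

*(a) If $\mathcal L=\sum A_{e_1\dots e_j}\partial_{e_1}\cdots\partial_{e_j}$ with $1\le j\le m$, then eventually $\mathbb ES_{\mathcal L}^2\le(2j/n_1)^j\|A\|_F^2$.*

*(b) If $\mathcal L=\sum_C\gamma_C\partial_C$, summed over the $k$-cycles of $G$, then $\mathbb ES_{\mathcal L}^2\le(1+o(1))\,n_1^{-k}\sum_C\gamma_C^2$.*

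*Proof.* (a) Choose $j$ disjoint groups of $\lfloor n_1/j\rfloor$ columns of $X$. The map $H$ is additive over columns. Lemma 3 gives independent centered vectors $\rho^1,\dots,\rho^j$, one for each group, with covariance at most $(1+o(1))(j/n_1)I$. Apply that lemma once in each group, holding the other columns fixed. We obtain
$$S_{\mathcal L}=\langle A,\rho^1\otimes\cdots\otimes\rho^j\rangle.$$
The covariance of this tensor product is the tensor product of the covariances, which gives the bound.

(b) Use $m$ groups instead. Let $A$ be the symmetric tensor that equals $\gamma_C/k!$ on every ordering of the edges of $C$. Then $\|A\|_F^2=\sum_C\gamma_C^2/k!$.

Each set of $k$ groups gives a valid variable as in (a). The variables for different sets are orthogonal, because some $\rho^l$ occurs in only one of them. Let $S_{\mathcal L}$ be their average. Then
$$\mathbb ES_{\mathcal L}^2\le(1+o(1))\binom mk^{-1}\Big(\frac m{n_1}\Big)^k\frac1{k!}\sum_C\gamma_C^2=(1+o(1))\,n_1^{-k}\sum_C\gamma_C^2 .\qquad∎$$

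### A.5 Proof of Lemma 2

Set $m=\lceil10\log d\rceil$ and $\Delta=\lceil2Np+10\log d\rceil$. In each block, let $G$ be the sampled graph with all loops added. Let $\mathcal G$ be the event that all neighborhoods in all these graphs have size at most $\Delta$. Bernstein's inequality gives $\mathbb P(\mathcal G)\to1$. By (12),
$$m\Delta/n_1\to0,\qquad \chi:=8k^2m^2\max\{1,Np\}/n_1\to0. \tag{17}$$
We condition on an outcome of $\mathcal F$ in $\mathcal G$, and first treat a single block.

**Expansion over walks.** Fix $a$, and write $z_i=z_{ia}$ and $c_i=c_{ia}$. Define an $N\times N$ matrix of commuting differential operators by
$$\mathcal D_{ij}=(1+\delta_{ij})\,k\,K_t(c_i,c_j)\,\partial_{\{i,j\}}\qquad\text{for }\{i,j\}\in G,$$
and $\mathcal D_{ij}=0$ otherwise. For a matrix $\mathcal A$ of differential operators with constant coefficients, put
$$\Lambda(\mathcal A)=\sum_{i,j}\mathbb E\big[\bar z_iz_j\,(\mathcal A_{ij}f)(\mathbf Y)\big].$$
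By (14) and the chain rule, the index $a$ contributes $\Lambda(\dot{\mathcal D})$ to $\frac d{dt}\mathbb E_tf(\mathbf Y)$, where the dot denotes the derivative in $t$.

For a test function $g$, the chain rule also gives $\partial g(\mathbf Y)/\partial z_i=\sum_l\bar z_l(\mathcal D_{li}g)(\mathbf Y)$. Complex Gaussian integration by parts, $\mathbb E[\bar z_iF]=\mathbb E[\partial F/\partial z_i]$, then yields
$$\mathbb E[\bar z_iz_jg]=\delta_{ij}\mathbb Eg+\sum_l\mathbb E[\bar z_lz_j\mathcal D_{li}g].$$
Hence $\Lambda(\mathcal A)=\mathbb E[(\operatorname{tr}\mathcal A)f]+\Lambda(\mathcal D\mathcal A)$. Iterating this identity, we obtain the exact formula
$$\Lambda(\dot{\mathcal D})=\sum_{j=1}^{m-1}\mathbb E\Big[\Big(\frac1j\frac d{dt}\operatorname{tr}\mathcal D^j\Big)f\Big]+\Lambda(\mathcal D^{m-1}\dot{\mathcal D}). \tag{18}$$

The operator $\operatorname{tr}\mathcal D^j$ is a sum over closed walks of length $j$ in $G$ along which the color changes by $0$ or $\pm1$ at each step. Let $u\in\mathbb Z$ be the sum of these changes. Then $u$ is a multiple of $k$ and $|u|\le j$. The coefficient of the walk is a constant times $e^{\mathrm iut}$, and has modulus at most $(2k)^j$.

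After differentiation and division by $j$, only the walks with $u\ne0$ remain, and their coefficients still have modulus at most $(2k)^j$. Each such walk has two properties.

- It visits all $k$ colors, and hence at least $k$ vertices.
- Its non-loop edges contain a cycle. Indeed, a closed walk on a tree crosses each edge equally often in both directions, which forces $u=0$.

In particular, the terms with $j<k$ vanish. We sum the other terms over $a$ and apply Lemma 4 to the vectors $x_i$, conditionally on all the $z_{ia}$. The second summand of (14) is then a fixed translation of the argument of $f$. Since the left side of (18) is real, we may replace all coefficients by their real parts.

**The term $j=k$.** Say that a $k$-cycle $C$ *winds* for $a$ if its colors run through $\mathbb Z_k$ in cyclic order, in either direction. Its $2k$ traversals then contribute $2k(k\theta)^k\cos(kt)\,\partial_C$ to $\operatorname{tr}\mathcal D^k$. Let $N_C$ be the number of indices $a$ for which $C$ winds. After summing over $a$, the operator in the term $j=k$ is $\sum_C\gamma_C\partial_C$, where
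$$\gamma_C=-2k(k\theta)^k\sin(kt)\,N_C .$$

Apply Lemma 4(b) and bound $\sin^2kt$ by one. Now average over $\mathcal F$. The count $N_C$ is binomial with parameters $n_0$ and $2k/k^k$, and is independent of $G$. The expected number of $k$-cycles in $G$ is at most $(Np)^k/(2k)$. So the bound on the second moment has expectation at most
$$(1+o(1))\,n_1^{-k}\cdot\frac{(Np)^k}{2k}\cdot4k^2(k\theta)^{2k}\cdot\frac{4k^2n_0^2}{k^{2k}}=(1+o(1))\,8k^3\theta^{2k}n_0^2\Big(\frac{Np}{n_1}\Big)^k. \tag{19}$$

**The terms $k<j<m$.** Let $\mathcal N_j$ count the closed walks of length $j$ in $G$ that have at least $k$ vertices and whose non-loop edges contain a cycle. Such a walk with $v$ vertices has at least $v$ distinct non-loop edges. There are at most $j^j$ patterns of coincidences among its positions. Therefore
$$\mathbb E\mathcal N_j\le j^j(Np)^k\max\{1,Np\}^{j-k}.$$

A sequence of edges determines at most two walks. So for each $a$, the coefficient tensor has squared norm at most $2(2k)^{2j}\mathcal N_j$. By Lemma 4(a) and the triangle inequality over $a$, the second moment for this term is at most $2n_0^2(8k^2j/n_1)^j\mathcal N_j$. This has expectation at most
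$$2n_0^2\,(Np/n_1)^k\,(8k^2j^2)^k\,\chi^{j-k}. \tag{20}$$
Since $\chi\to0$, the square roots of (20), summed over $j>k$, give $o\big(n_0(Np/n_1)^{k/2}\big)$.

**The last term of (18).** This is a sum over at most $N\Delta^m$ walks of length $m$, not necessarily closed. A walk from $i$ to $j$ has a coefficient of modulus at most $(2k)^m|z_iz_j|$, and $\mathbb E|z_iz_j|^2\le2$. By Lemma 4(a) and (17), for large $d$ the second moment is at most
$$4n_0^2N\,(8k^2m\Delta/n_1)^m\le4n_0^2Ne^{-m}\le4n_0^2d^{-9}. \tag{21}$$
This is negligible compared with (19), because $\lambda^k\le r^2\le d^2$ for large $d$.

**Conclusion.** Adding the variables obtained for these terms gives a centered variable that represents the derivative for one block. By the triangle inequality in $L^2$, its conditional second moment has an $\mathcal F$-measurable bound that does not depend on $t$. By (19)–(21), the expectation of this bound on $\mathcal G$ is at most $1+o(1)$ times (19).

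For a function of all the blocks, apply this representation to each block while holding the others fixed, and let $S_t$ be the sum of the $\tau$ resulting variables. Given $\mathcal F$, they are independent and centered, so their second moments add. Taking $J$ to be the sum of their bounds proves (15). ∎

### A.6 Proof of Theorem 3

For the upper bound, take $\phi=r$ in Theorem 1. Since $h\le1\le\lambda$, the variance is at most $C_kr\lambda^k$. The estimator $0$ has risk at most $r^2$.

For the lower bound, put $g=\lfloor1/h\rfloor$ and $\ell=\lfloor r/k\rfloor$. For $s\in\{\pm1\}$, let $A^s$ be the adjacency matrix of the cycle on $[k]$, with the edge $\{k,1\}$ given weight $s$. Let $K^s=I/2+A^s/8$. Its eigenvalues lie in $[1/4,3/4]$, and
$$\operatorname{tr}(K^s)^k=\text{const}+2k8^{-k}s.$$

A block consists of $k$ groups of $g$ vertices. Its entries are
$$M_{ij}=\varepsilon_i\varepsilon_jK^s(c_i,c_j)/g,$$
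where $c_i$ is the group of $i$ and the $\varepsilon_i$ are independent uniform signs. The nonzero eigenvalues of the block are those of $K^s$, and its diagonal entries equal $1/(2g)\le h$.

Let $M$ consist of $\ell$ such blocks, padded with zeros. This is possible because $\ell kg\le r/h\le d$, and the result lies in $\mathcal M(r,\mu)$. Draw $u$ uniformly from $[0,1]$. Given $u$, let each block independently have $s=1$ with probability $u$. Estimating $\Theta_k(M)$ is then equivalent to estimating the number of blocks with $s=1$, up to the factor $4k8^{-k}$.

Call a block *exposed* if its sampled graph contains a cycle of length at least $k$. This has probability
$$\pi_0\le\sum_{j\ge k}(kgp)^j\le2(k/\lambda)^k\le\tfrac12 .$$
In an unexposed block, consider the sampled non-loop edges whose entries are nonzero. Every cycle among them misses a group, so it uses an even number of edges between groups $k$ and $1$. Hence there are vertex signs $\delta_i$ such that, on these sampled edges, $\delta_i\delta_j=-1$ exactly for those between groups $k$ and $1$. Replacing $\varepsilon_i$ by $\varepsilon_i\delta_i$ shows that the observations in this block have the same law for both values of $s$.

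Reveal $s$ in every exposed block, and suppose there are $j$ of them. The other observations then carry no further information about $u$ or about the remaining values of $s$. The expected posterior variance of $u$ is $1/(6(j+2))$, and $\mathbb E[u(1-u)]=1/6$. So the Bayes risk for the number of blocks with $s=1$ is
$$\frac{\ell-j}6+\frac{(\ell-j)^2}{6(j+2)}=\frac{(\ell-j)(\ell+2)}{6(j+2)}.$$
This is convex in $j$, and $\mathbb Ej=\ell\pi_0$. By Jensen's inequality, its expectation is at least
$$\frac{\ell^2}{12(\ell\pi_0+2)}\ge c_k\min\{r^2,r\lambda^k\}.\qquad∎$$
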